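# Two-Term Partial Differential Equations That Fit All Spatiotemporal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse discovery of partial differential equations (PDEs) rests on the expectation that an equation with few terms can reproduce only special data. We show that this expectation fails in the dictionaries of Yuan et al. (2019). The smooth solutions of
$$u_t=u_{xxxxx}+u^4u_{xxx}$$
are uniformly dense in the continuous functions on every space-time rectangle. Among equations built from the terms $u^i$ and $u^i\partial_x^ju$, both the order five and the number of terms are minimal. When products of derivatives are admitted, the minimal order is three, attained by $u_t=u_{xxx}+u_x^5$. The Fisher, Korteweg–de Vries and Kuramoto–Sivashinsky equations acquire the same property when at most three terms with arbitrarily small coefficients are added. No test based on noisy samples of $u$ has power against such an equation, even if the amplitude of $u$ is known to be bounded.

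## 1. Introduction

A physical law is useful because it excludes most of what could have been measured. Data-driven discovery seeks this property through sparsity. The dynamics are written as
$$u_t=\sum_i\theta_i\,\Phi_i(u,u_x,u_{xx},\ldots),$$
and a sparse vector $\theta$ is estimated from samples of $u$ in a space-time window (Brunton et al., 2016; Rudy et al., 2017). The $\mathrm S^3\mathrm d$ method of Yuan et al. (2019) does this by Sparse Bayesian Learning. It treats coefficients below a threshold as negligible, and it validates a model by exhibiting a solution that resembles the data. This raises a question about its dictionaries: *does every sparse equation built from them exclude some data?*

Two lines of earlier work come close to this question. The first concerns identifiability, that is, whether a given solution or experiment determines the equation (Scholl et al., 2022; He et al., 2022; Shumaylov et al., 2025; Boullé et al., 2026). Related consistency results hold for equations that have a weak form (Messenger and Bortz, 2022). Our question goes the other way: we fix the equation and ask which fields lie near its solutions.

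The second line concerns universal differential equations. Rubel (1981) and Duffin (1981) found implicit ordinary differential equations with dense sets of solutions, obtained by gluing at points where the equation degenerates; see also Boshernitzan (1986). Bournez and Pouly (2020) removed the degeneracy, using a polynomial system whose dimension they estimate at more than three hundred. The closest result is that of Buck (1981), who used Kolmogorov's superposition theorem to obtain an implicit algebraic PDE whose solutions are dense on a cube. To our knowledge, no semilinear evolution equation was known to have this property.

This paper makes three contributions. First, we prove density for an explicit family of fifth-order semilinear equations, which includes a two-term equation and arbitrarily small perturbations of standard benchmarks (Theorem 6). Second, we give two-term equations of every odd order $q\ge3$ whose solutions also match $q-3$ spatial derivatives of the data (Theorem 7). Finally, we prove that the orders five and three are minimal in their respective dictionaries (Theorem 8).

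In the proofs, small high-frequency waves cross the window, and resonant groups of five supply the force that the data lack in order to solve the equation. Cancelling a defect by fast oscillations is an idea of Nash (1954), and effective forcing by waves is familiar in general relativity (Burnett, 1989). Resonant creation of low modes is a standard tool for proving ill-posedness (see Carles, 2026, and its references). Our linear estimate uses the exponential weight of Kato (1983). The new point is that the force can be prescribed as an arbitrary function of $(x,t)$ while the solution stays exact and smooth.

Section 2 sets up the construction and Section 3 proves the main theorems. Section 4 applies them to the examples of Yuan et al., and Section 5 discusses their scope. One lemma is proved in the Appendix.

### 1.1 Notation

The window $\Omega$ is a compact rectangle with nonempty interior in the $(x,t)$-plane. We write $\langle\xi\rangle=1+|\xi|$. A *weight of order* $N$ is a positive continuous function $p$ on $\mathbb R$ with $p(0)=1$ and $p(\xi+\eta)\le\langle\eta\rangle^Np(\xi)$. The Banach space $X_p$ consists of the distributions
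$$g=\int e^{i(\xi x+\omega t)}\,d\hat g(\xi,\omega),\qquad \|g\|_p:=\int p(\xi)\,d|\hat g|<\infty,$$
where $\hat g$ is a Radon measure. We write $X^s$ when $p=\langle\xi\rangle^s$. For $s\ge0$, $X^s$ is a Banach algebra of bounded continuous functions. If $p$ has order $N$, then $\|fg\|_p\le\|f\|_{X^N}\|g\|_p$.

The algebra $X^\infty$ consists of those $g$ for which $|\hat g|$ has finite moments of all orders in $(\xi,\omega)$. It contains $C_c^\infty(\mathbb R^2)$, trigonometric polynomials and smooth doubly periodic functions. The abbreviation c.c. stands for the complex conjugate.

## 2. A Resonance Framework to Fit Data with a Fixed PDE

The construction has three steps: we compute the defect of the data, choose waves that supply it, and correct the sum to an exact solution.

### 2.1 Model Specification

The *general model class* of Yuan et al. (2019, Section 2.1) contains all equations $u_t=F(u,u_x,\ldots,\partial_x^qu)$ with $F$ a real polynomial. Their experiments use smaller dictionaries, in which each term has at most one differentiated factor:
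$$\mathcal D_{m,q}=\{u^i,\ u^i\partial_x^ju:\ 0\le i\le m,\ 1\le j\le q\}.$$
Their Korteweg–de Vries and Fisher dictionaries are $\mathcal D_{2,3}$ and $\mathcal D_{3,3}$. For the Kuramoto–Sivashinsky equation they use 36 terms of order at most five, which on the same pattern is $\mathcal D_{5,5}$.

By a *solution* we mean a real $C^\infty$ function that satisfies the equation in a neighbourhood of $\Omega$. As in the regression step of $\mathrm S^3\mathrm d$, no boundary conditions are imposed.

**Definition 1.** An equation is *universal* if, for every window $\Omega$, its solutions are dense in $C(\Omega)$.

### 2.2 Resonant Waves

For the remainder of Section 2, $q\ge3$ is odd and $c\ne0$ is real. Put $\omega(\kappa)=c\,i^{q-1}\kappa^q$, so that $e^{i(\kappa x+\omega(\kappa)t)}$ solves $w_t=c\,\partial_x^qw$. The next lemma provides groups of five fast waves whose products have prescribed slow frequencies.

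**Lemma 2.** *Let $(\xi_l,\nu_l)\in\mathbb R^2$, $1\le l\le L$, be given, with repetitions allowed. There are constants $0<c_*\le1\le C_*$ and, for every large $k$, real numbers $\kappa_{lj}$, $1\le j\le5$, with the following properties.*

1. *$\sum_j\kappa_{lj}=\xi_l$, $\ \sum_j\omega(\kappa_{lj})=\nu_l$, and $|\kappa_{lj}|\le C_*k$.*
2. *A sum of at most five terms $\pm\kappa_{lj}$, with repetitions allowed, has modulus at least $c_*k$, unless its terms cancel in pairs $\kappa_{lj},-\kappa_{lj}$ or it is $\pm(\kappa_{l1}+\dots+\kappa_{l5})$ for some $l$.*
3. *If $q=5$, then $|\sum_j\kappa_{lj}^3|\ge c_*k^3$ for every $l$.*

**Proof.** This is proved in Appendix A. ∎

We write $K=\{\pm\kappa_{lj}\}$ and $e_{lj}=e^{i(\kappa_{lj}x+\omega(\kappa_{lj})t)}$. Thus $\prod_je_{lj}=e^{i(\xi_lx+\nu_lt)}$.

### 2.3 Correction to an Exact Solution

For a weight $p$, put $\tilde p(\xi)=\langle\xi\rangle^{1-q}p(\xi)$. We first solve the linearized equation with a gain of $q-1$ derivatives.

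**Lemma 3.** *Let $\mathcal L=\partial_t-c\,\partial_x^q-\sum_{j\le q-2}\beta_j\partial_x^j$ with real $\beta_j\in X^\infty$, and fix $N$. There are a linear operator $S$, which preserves real functions, and a constant $C$ such that, for every weight $p$ of order $N$ and every $g\in X_{\tilde p}$,*
$$\|Sg\|_p\le C\|g\|_{\tilde p},\qquad \mathcal LSg=g\ \text{ near }\Omega .$$
*If also $g\in X^s$, then $Sg\in X^{s+q-1}$.*

**Proof.** Let $\lambda=-\operatorname{sign}(c\,i^{q-1})$ and $\Gamma>0$. Conjugation by $e^{\lambda x+\Gamma t}$ turns $\mathcal L$ into $\Lambda-B$, where $B=\sum_j\beta_j(\partial_x+\lambda)^j$ and $\Lambda$ has the symbol
$$\Lambda(\xi,\omega)=i\omega+\Gamma-c(i\xi+\lambda)^q .$$
The real part of $-c(i\xi+\lambda)^q$ is a polynomial with leading term $q|c|\xi^{q-1}$. Hence, for large $\Gamma$,
$$|\Lambda(\xi,\omega)|\ge c'\big(\Gamma+\langle\xi\rangle^{q-1}\big),$$
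with $c'>0$ independent of $\Gamma$. So $\Lambda^{-1}$ maps $X_{\tilde p}$ boundedly to $X_p$. Since $B$ has order at most $q-2$, the norm of $\Lambda^{-1}B$ on $X_p$ is $O(\Gamma^{-1/(q-1)})$, uniformly over weights of order $N$. Fix $\Gamma$ so that this norm is at most $1/2$.

Take a real $\chi\in C_c^\infty(\mathbb R^2)$ equal to 1 near $\Omega$. Solve
$$\psi=\Lambda^{-1}\big(B\psi+\chi e^{-\lambda x-\Gamma t}g\big)\tag{1}$$
by a Neumann series, and set $Sg=\chi e^{\lambda x+\Gamma t}\psi$. This operator has the first two properties. If $g\in X^s$ and $\psi\in X^r$, then (1) gives $\psi\in X^{\min(r+1,\,s+q-1)}$. Iterating from $r=-N$ proves the last claim. ∎

In the next lemma, $\bar v$ represents the data and $w$ the waves.

**Lemma 4.** *Let $\bar v\in X^\infty$ be real, and let $\Psi$ be a polynomial in $v,\ldots,\partial_x^{q-2}v$ with real coefficients in $X^\infty$. Let $\mathcal P$ be a family of weights of a common order, with $p\ge\langle\xi\rangle^{s_0}$ for some $s_0\ge0$. Assume that the monomials of $\Psi$ are multilinear maps from $X_p$ to $X_{\tilde p}$, bounded uniformly in $p\in\mathcal P$. Then for every small $r>0$ there is $\delta>0$ with the following property.*

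*Let $F$ be a polynomial of the same kind that maps $X^s$ into $X^{s-q+2}$ for all $s\ge s_0$. Let $w,h\in X^\infty$ be real, with $w_t=c\,\partial_x^qw$ and*
$$h=\bar v_t-c\,\partial_x^q\bar v-\Psi(\bar v)\quad\text{near }\Omega .$$
*Suppose that, for some $p\in\mathcal P$, the map*
$$E(v)=F(v+w)-\Psi(v)-h$$
*sends the ball $\|v-\bar v\|_p\le r$ into $X_{\tilde p}$, with norm and Lipschitz constant at most $\delta$. Then $U_t=c\,\partial_x^qU+F(U)$ has a solution $U=\bar v+w+\varphi$ with $\|\varphi\|_p\le r$.*

**Proof.** Apply Lemma 3 to $\mathcal L=\partial_t-c\,\partial_x^q-\Psi'(\bar v)$, and consider the equation
$$\varphi=S\big[\Psi(\bar v+\varphi)-\Psi(\bar v)-\Psi'(\bar v)\varphi+E(\bar v+\varphi)\big]\tag{2}$$
for real $\varphi$ with $\|\varphi\|_p\le r$. Its right side has norm at most $C(r^2+\delta)$ and Lipschitz constant at most $C(r+\delta)$, where $C$ does not depend on $p$, $F$, $w$ or $h$. For small $r$ and $\delta=r/(2C)$, it is a contraction of this ball, so (2) has a solution.

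The bracket in (2) equals $F(U)-\Psi'(\bar v)\varphi-\Psi(\bar v)-h$. Applying $\mathcal L$ and adding the equations for $\bar v$ and $w$ shows that $U$ satisfies the PDE near $\Omega$ as a distribution.

If $\varphi\in X^s$ with $s\ge s_0$, the bracket lies in $X^{s-q+2}$, so $\varphi\in X^{s+1}$ by Lemma 3. Hence all $x$-derivatives of $U$ are continuous. The PDE then gives continuity of all mixed derivatives near $\Omega$. ∎

## 3. Theoretical Guarantees

We prove universality first in the dictionaries $\mathcal D_{m,5}$ and then in the general model class. We then show that the orders cannot be lowered.

### 3.1 Universality in the Experimental Dictionaries

Take $q=5$, and let $K$ be given by Lemma 2. Define
$$\varepsilon=k^{-3/5},\qquad d(\xi)=\operatorname{dist}\big(\xi,K\cup\{0\}\big),\qquad p(\xi)=\langle\xi\rangle^{3/2}\langle d(\xi)\rangle^{1/2}.\tag{3}$$
The weight $p$ dips near $K$, where the correction is largest. For every choice of $K$, it has order 2 and satisfies
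$$\langle\xi\rangle^{3/2}\le p(\xi)\le\langle\xi\rangle^2,\qquad \tilde p(\xi)\le\langle\xi\rangle^{-2}.\tag{4}$$

Let $\mathcal N(U)=U^4U_{xxx}$. The symmetric five-linear form of $\mathcal N$ has the symbol $-\frac i5\sum\xi_n^3$. The following estimate controls every interaction that involves both the waves and the rest of the solution. In this subsection, the constants in $\lesssim$ do not depend on $k$.

**Lemma 5.** *Let $1\le j\le4$, $\kappa_1,\ldots,\kappa_j\in K$ and $\eta_1,\ldots,\eta_{5-j}\in\mathbb R$. Put $\xi=\sum\kappa_n+\sum\eta_n$ and $\tau=\sum\kappa_n^3+\sum\eta_n^3$. Then*
$$\varepsilon^j|\tau|\,\tilde p(\xi)\lesssim k^{-1/10}\prod_np(\eta_n).\tag{5}$$

**Proof.** Order the $\eta_n$ by decreasing modulus, and put $\eta_2=0$ if $j=4$. We use
$$\varepsilon k^{1/2}=k^{-1/10},\qquad \varepsilon^2k=k^{-1/5},\qquad \varepsilon^3k^{3/2}=k^{-3/10}.$$

Suppose first that the $\kappa_n$ cancel in pairs. Then $|\tau|\lesssim|\eta_1|^3$ and $\langle\eta_1\rangle\le\langle\xi\rangle\prod_{n\ge2}\langle\eta_n\rangle$. Hence $|\tau|\lesssim\langle\xi\rangle^{3/2}\prod p(\eta_n)$, and (5) follows from (4).

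Otherwise $\kappa=\sum\kappa_n$ satisfies $c_*k\le|\kappa|\le4C_*k$. Put $\rho=c_*/(64C_*)$.

*Case 1: $|\eta_1|\le\rho k$.* Here $|\xi|\ge c_*k/2$ and $|\tau|\lesssim k^3$. For $j\ge2$, the left side of (5) is $\lesssim\varepsilon^2k$. For $j=1$, we have $d(\xi)\le4|\eta_1|$, so $\tilde p(\xi)\lesssim k^{-5/2}\langle\eta_1\rangle^{1/2}$. The left side is then $\lesssim\varepsilon k^{1/2}p(\eta_1)$.

*Case 2: $|\eta_1|>\rho k$ and $\max(|\xi|,|\eta_2|)\ge\rho|\eta_1|$.* Here $|\tau|\lesssim|\eta_1|^3$. If $|\xi|\ge\rho|\eta_1|$, then $|\tau|\tilde p(\xi)\lesssim|\eta_1|\le p(\eta_1)$. If $|\eta_2|\ge\rho|\eta_1|$, then $|\tau|\lesssim p(\eta_1)p(\eta_2)$. In both situations the factor $\varepsilon^j$ gives (5).

*Case 3: $|\eta_1|>\rho k$ and $|\xi|,|\eta_2|<\rho|\eta_1|$.* Now
$$|\kappa+\eta_1|\le|\xi|+3|\eta_2|\le4\rho|\eta_1|.$$
It follows that $|\eta_1|\le8C_*k$ and $|\kappa+\eta_1|\le c_*k/2$. Also $|\tau|\lesssim k^3$ and $p(\eta_1)\gtrsim k^{3/2}$.

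- For $j\ge3$, the left side of (5) is $\lesssim\varepsilon^3k^{3/2}p(\eta_1)$.
- For $j=2$, Lemma 2(2), applied to sums of two and three terms, gives $d(-\kappa)\ge c_*k$. Hence $d(\eta_1)\ge c_*k/2$ and $p(\eta_1)\gtrsim k^2$. The left side is $\lesssim\varepsilon^2k\,p(\eta_1)$.
- For $j=1$, the two large cubes nearly cancel: $|\kappa^3+\eta_1^3|\lesssim k^2(|\xi|+|\eta_2|)$. The other cubes are $\lesssim k^2|\eta_2|$. Hence $|\tau|\lesssim k^2\langle\xi\rangle\langle\eta_2\rangle$, and the left side is $\lesssim\varepsilon k^{1/2}p(\eta_1)p(\eta_2)$. ∎

**Theorem 6.** *Let $f,g$ be real polynomials, and let $b,c_2,\ldots,c_5$ be real with $bc_5\ne0$. Then*
$$u_t=\sum_{j=2}^5c_j\partial_x^ju+g(u)u_x+f(u)+b\,u^4\Big(u_{xxx}+\frac{3c_4}{5c_5}u_{xx}\Big)\tag{6}$$
*is universal. In particular, so is $u_t=u_{xxxxx}+u^4u_{xxx}$.*

**Proof.** *Step 1: reduction.* Substitute $u=e^{\gamma x}U$ with $\gamma=-c_4/(5c_5)$. This removes the fourth derivative. Since
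$$(\partial_x+\gamma)^3-3\gamma(\partial_x+\gamma)^2=\partial_x^3-3\gamma^2\partial_x-2\gamma^3,$$
equation (6) becomes $U_t=c_5\partial_x^5U+F(U)$, where
$$F=\beta\mathcal N+H,\qquad H(U)=c_3'U_{xxx}+c_2'U_{xx}+\partial_xG_1(U)+G_0(U).$$
Here $\beta=be^{4\gamma x}$, the $c_j'$ are constants, and $G_0,G_1$ are polynomials in $U$ with smooth coefficients. We cut off $\beta$ and these coefficients away from $\Omega$, so that they lie in $C_c^\infty(\mathbb R^2)$. It suffices to approximate an arbitrary real $\bar v\in C_c^\infty(\mathbb R^2)$ on $\Omega$ by solutions $U$.

*Step 2: choice of constants.* We apply Lemma 4 with $\Psi=F$, $s_0=3/2$, and $\mathcal P$ the family of all weights of order 2 that satisfy (4). For $s\ge3/2$, the algebra $X^s$ multiplies $X^{s-3}$ into itself. Hence the monomials of $F$ are bounded from $X^s$ to $X^{s-3}$. Since $X_p\subset X^{3/2}$ and $X^{-3/2}\subset X_{\tilde p}$, the bounds required in Lemma 4 hold uniformly. Fix a small $r$ and the corresponding $\delta$. These do not depend on the waves chosen next.

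*Step 3: choice of waves.* Since $\beta\ne0$ near $\Omega$, there is a real, smooth, doubly periodic function $h_1$ such that
$$h:=\beta h_1=\bar v_t-c_5\partial_x^5\bar v-F(\bar v)\quad\text{near }\Omega.$$
Choose a partial Fourier sum $h_0=\sum_{l=1}^L\big(z_le^{i(\xi_lx+\nu_lt)}+\text{c.c.}\big)$ of $h_1$ with $\|\beta(h_0-h_1)\|_{X^0}\le\delta/2$. Apply Lemma 2 to its frequencies, take $p$ from (3), and set
$$w=\varepsilon\sum_{l,j}\big(A_{lj}e_{lj}+\text{c.c.}\big).$$
Since $\varepsilon^5=k^{-3}$, the $l$-th group contributes
$$-24i\Big(k^{-3}\sum_j\kappa_{lj}^3\Big)\prod_jA_{lj}\cdot e^{i(\xi_lx+\nu_lt)}+\text{c.c.}$$
to $\mathcal N(w)$. Take $A_{lj}=1$ for $j\ge2$, and choose $A_{l1}$ so that this coefficient equals $z_l$. By Lemma 2(3), the $A_{lj}$ stay bounded as $k\to\infty$.

Five terms cannot cancel in pairs. Hence every other term of $\mathcal N(w)$ has a bounded coefficient and a spatial frequency of modulus at least $c_*k$. Therefore
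$$\|\mathcal N(w)-h_0\|_{\tilde p}\lesssim k^{-2}.\tag{7}$$

*Step 4: the error.* The map in Lemma 4 is
$$E(v)=\beta\big[\mathcal N(v+w)-\mathcal N(v)-\mathcal N(w)\big]+\beta\big[\mathcal N(w)-h_0\big]+\big[H(v+w)-H(v)\big]+\beta(h_0-h_1).$$
Multiplication by $\beta$ is bounded on $X_{\tilde p}$, uniformly in $k$.

The first bracket is a sum of multilinear terms with $j$ factors $w$ and $5-j$ factors $v$, where $1\le j\le4$. Integrating (5) against the Fourier measures of the factors shows that its norm and its Lipschitz constant on the ball are $O(k^{-1/10})$. The second bracket is bounded by (7).

In the third bracket, $d$ vanishes on $K$, so the linear terms have norm $\lesssim\varepsilon k^3k^{-5/2}=k^{-1/10}$. The differences $G_i(v+w)-G_i(v)$ have norm and Lipschitz constant $O(\varepsilon)$ in $X^0$. This suffices because $\langle\xi\rangle\tilde p\le1$. The last term of $E$ does not depend on $v$ and has norm at most $\delta/2$.

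Lemma 4 therefore applies for all large $k$. It gives a solution with $\sup|U-\bar v|\le r+O(k^{-3/5})$, and $r$ was arbitrarily small. ∎

### 3.2 Universality in the General Model Class

Products of derivatives allow a lower order, and they also allow derivatives of the data to be fitted.

**Theorem 7.** *For every odd $q\ge3$, the equation*
$$u_t=\partial_x^qu+\big(\partial_x^{q-2}u\big)^5\tag{8}$$
*is universal. Moreover, every smooth function can be approximated uniformly on $\Omega$ by solutions, together with its $x$-derivatives of order at most $q-3$.*

**Proof.** It suffices to approximate a real trigonometric polynomial $\bar v$. Write $D=\partial_x^{q-2}$ and $F(u)=(Du)^5$. We use the single weight $p=\langle\xi\rangle^{q-3/2}$, with $s_0=q-3/2$. Then $Dv\in X^{1/2}$ for $v\in X_p$, and $X_{\tilde p}=X^{-1/2}$.

For constants $\mu_2,\mu_4$ to be chosen, put
$$\Psi(v)=(Dv)^5+10\mu_2(Dv)^3+5\mu_4Dv,\qquad h=\bar v_t-\partial_x^q\bar v-\Psi(\bar v).$$
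Then $h=\sum_{n=1}^{L'}\big(z_ne^{i(\xi_nx+\nu_nt)}+\text{c.c.}\big)$, where the frequencies do not depend on $\mu_2,\mu_4$ and the $z_n$ are affine in $\mu_2,\mu_4$. List each frequency twice and apply Lemma 2. This gives $J=10L'$ waves. Set
$$w=\sum_{l,j}\big(A_{lj}(i\kappa_{lj})^{2-q}e_{lj}+\text{c.c.}\big),\qquad W=Dw=\sum_{l,j}\big(A_{lj}e_{lj}+\text{c.c.}\big),$$
where all $A_{lj}$ have the same modulus $A$.

The terms of $W^2$ and $W^4$ whose frequencies cancel in pairs add up to $2JA^2$ and $6J(2J-1)A^4$. We take these numbers as $\mu_2$ and $\mu_4$. Then $z_n=O(A^4)$ as $A\to\infty$, and we fix $A$ so large that every $|z_n|\le240A^5$.

Each group contributes the coefficient $120\prod_jA_{lj}$ to $W^5$. This has modulus $120A^5$ and an arbitrary phase. We can therefore choose the phases so that the two groups assigned to the $n$-th frequency contribute $z_n$ in total. None of these choices depends on $k$.

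By Lemma 2(2) and the binomial formula, $E(v)=(Dv+W)^5-\Psi(v)-h$ is now a linear combination, with fixed coefficients, of terms
$$e^{i(\kappa x+\omega t)}(Dv)^n,\qquad 0\le n\le4,\quad|\kappa|\ge c_*k.$$
Since $\langle\kappa\rangle\le\langle\kappa+\eta\rangle\langle\eta\rangle$, multiplication by such an exponential maps $X^{1/2}$ to $X^{-1/2}$ with norm $O(k^{-1/2})$. As $X^{1/2}$ is an algebra, all hypotheses of Lemma 4 hold for large $k$. The resulting solution satisfies $\sup|\partial_x^j(u-\bar v)|\le r+O(1/k)$ for $j\le q-3$. ∎

The number $q-3$ cannot be increased. If the derivatives of order $q-2$ also converge uniformly, the limit satisfies (8) as a distribution.

### 3.3 Lower Bounds on the Order and the Number of Terms

**Theorem 8.** *None of the following equations is universal:*

1. *an equation of order at most two in the general model class;*
2. *an equation built from $\mathcal D_{m,4}$, for any $m$;*
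3. *an equation with a single term from $\mathcal D_{m,q}$, for any $m$ and $q$.*

**Proof.** We first treat $u_t=F(u,u_x,u_{xx})$. Choose $(u_*,a_*)$ at which the leading coefficient of $F$ in its last variable is nonzero; any point will do if $F=0$. There are a sign $s$ and a constant $M$ such that
$$sF(u,a_*,y)\le M\quad\text{for all }y\le0\text{ and all }u\text{ near }u_*.$$
Let $z_0=(x_0,t_0)$ be an interior point of $\Omega$, and put
$$\psi=u_*+a_*(x-x_0)+s(M+1)(t-t_0).$$
Suppose that a solution $u$ is sufficiently close to $\psi(z)-|z-z_0|^2$. Then $u-\psi$ has an interior maximum near $z_0$. At that point $u$ is near $u_*$, $u_x=a_*$, $u_{xx}\le0$ and $su_t=M+1$. This contradicts the choice of $M$ and proves claim (1).

For claims (2) and (3), it remains to consider
$$u_t=a_0(u)+\sum_{j=1}^qa_j(u)\partial_x^ju,\qquad q\ge3,\quad a_q\not\equiv0.$$
Take a compact interval $I$ on which $a_q\ne0$. Put $b_j=a_j/a_q$, and let $\Theta$ and $B_j$ be primitives of $1/a_q$ and $b_j$ on $I$. Fix a nonzero test function $\zeta(x)\ge0$ supported inside the spatial interval of $\Omega$. Our targets take values in the interior of $I$, so we need only consider solutions with values in $I$. The constants $C$ below are uniform over these solutions.

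For $q=3$, the equation reads
$$\Theta(u)_t=u_{xxx}+B_2(u)_{xx}+B_1(u)_x+b_0(u)-b_2'(u)u_x^2.$$
Shrink $I$ so that $sb_2'\ge0$ on $I$ for some sign $s$. Integration by parts gives
$$s\,\frac{d}{dt}\int\Theta(u)\,\zeta\,dx\le C.\tag{9}$$
After integration in time, (9) passes to uniform limits. It fails for a function of $t$ alone along which $s\Theta$ increases fast enough. A single-term equation has the form $\Theta(u)_t=\partial_x^qu$, so it also satisfies (9). This proves claim (3) and the case $q=3$ of claim (2).

For $q=4$, put $Y=\iint_\Omega\zeta^2u_x^2$ and $Z=\iint_\Omega\zeta^4u_{xx}^2$. Multiply
$$\Theta(u)_t=u_{xxxx}+b_3(u)u_{xxx}+b_2(u)u_{xx}+b_1(u)u_x+b_0(u)$$
by $\zeta^4u$ and integrate over $\Omega$. The left side is the integral of a time derivative of a bounded function. On the right, integrate the first term by parts twice and the second term once. The Cauchy–Schwarz inequality gives
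$$Z\le C(1+Z^{1/2})(1+Y^{1/2}).$$
We also have
$$Y=-\iint_\Omega u\,(\zeta^2u_{xx}+2\zeta\zeta'u_x)\le C(Z^{1/2}+Y^{1/2}).$$
Hence $Y\le C(1+Z^{1/2})$, then $Z\le C(1+Z^{3/4})$, and so $Z\le C$. In particular,
$$\Big|\iint_\Omega u\,(\zeta^2\sin nx)_{xx}\Big|\le C\quad\text{for all }n.$$
This bound passes to uniform limits. Take $u_*$ in the interior of $I$ and a fixed small $a>0$. For the target $u_*+a\sin nx$, the left side has order $n^2$, so the bound fails for large $n$. ∎

Theorems 6–8 show that the least order of a universal equation is exactly five in the dictionaries $\mathcal D_{m,q}$, and exactly three in the general model class.

## 4. Examples

### 4.1 Perturbations of Prototypical PDEs

The Fisher, Korteweg–de Vries and Kuramoto–Sivashinsky equations all have the form
$$u_t=\sum_j\partial_x^jf_j(u)\tag{10}$$
with polynomials $f_j$. Every uniform limit of their solutions is therefore a weak solution. By contrast, Theorem 6 shows that the following equations are universal for every $\delta\ne0$:
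$$\begin{aligned}
u_t&=0.1u_{xx}+u-u^2+\delta\,(u_{xxxxx}+u^4u_{xxx}),\\
u_t&=-uu_x-0.000484\,u_{xxx}+\delta\,(u_{xxxxx}+u^4u_{xxx}),\\
u_t&=-uu_x-u_{xx}-u_{xxxx}+\delta\,\big(u_{xxxxx}+\delta u^4u_{xxx}-\tfrac35u^4u_{xx}\big).
\end{aligned}$$
All these terms belong to $\mathcal D_{5,5}$. Yuan et al. (2019, Section 3.3) define the support of a model by ignoring coefficients below a fixed threshold. For small $\delta$, each equation above thus has the same support as the corresponding benchmark, although it fits every continuous field.

### 4.2 The Dictionary of the Convection Experiment

The models fitted to the traveling-wave experiment have the form
$$A_t=a(A)A_{xx}+g(A)A_x+f(A,B),$$
where $A,B$ are the two complex amplitudes, $a,g$ are polynomials and $f$ is continuous. Let $\Theta$ be a holomorphic primitive of $1/a$ on a small closed disc free of zeros of $a$. If $a\equiv0$, take $\Theta(A)=A$. As in (9), $\int\Theta(A)\zeta\,dx$ is uniformly Lipschitz in time while $A$ stays in the disc and $B$ stays in a fixed bounded set. Hence no model of this form is universal.

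### 4.3 Comparison under Measurement Noise

Suppose that we observe $y_i=u(z_i)+\sigma\epsilon_i$ at points $z_1,\ldots,z_n\in\Omega$. The $\epsilon_i$ are independent standard Gaussian variables, and $\sigma>0$ is known. The points may be random, independent of the noise, with a law that does not depend on $u$. Fix an amplitude bound $M$.

**Corollary 9.**

1. *Suppose that a test rejects with probability at most $\alpha$ for every solution of a universal equation with $|u|\le M$ on $\Omega$. Then it rejects with probability at most $\alpha$ for every continuous field with $\max_\Omega|u|<M$, whatever the value of $n$.*
2. *Let the $z_i$ be independent and uniform, and let $u^*$ be continuous but not a weak solution of (10). There are tests whose rejection probability, as $n\to\infty$, tends to 1 at $u^*$ and to 0 uniformly over the solutions of (10) with $|u|\le M$.*

**Proof.** By Pinsker's inequality, two fields at uniform distance $\eta$ give data whose laws differ by at most $\sqrt n\,\eta/(2\sigma)$ in total variation. Claim (1) follows by letting $\eta\to0$.

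For claim (2), choose a test function $\zeta(x,t)$ for which
$$\iint_\Omega\Big(u\,\zeta_t+\sum_j(-1)^jf_j(u)\,\partial_x^j\zeta\Big)$$
is nonzero at $u=u^*$. This integral vanishes on solutions. Each power of $u(z_i)$ has an unbiased estimator that is a scaled Hermite polynomial in $y_i$. The integral therefore has an unbiased estimator with variance $O(1/n)$, uniformly over fields with a given amplitude bound. Chebyshev's inequality gives the tests. ∎

## 5. Conclusion and Discussion

A sparse equation need not exclude any data. This occurs with two terms, from order five onward in the experimental dictionaries of $\mathrm S^3\mathrm d$ and from order three onward in its general model class. It also occurs arbitrarily close to three standard benchmark equations.

The results do not say that sparse regression will select a universal equation. The solutions constructed here carry small ripples that a given sampling grid does not resolve, and estimated derivatives miss them. The results show instead that some assumption beyond sparsity and bounded amplitude, such as a bound on derivatives, is needed to reject these equations. For equations of the form (10), Corollary 9 shows that no such assumption is needed.

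The construction also relies on waves entering through the sides of the window. We have not determined whether these equations remain universal when periodic boundary conditions are imposed and the whole period is observed.

## Appendix A. Proof of Lemma 2

We first find $a\in\mathbb R^5$ with $\sum a_j=\sum a_j^q=0$ such that, for integer vectors $n$,
$$\sum n_ja_j=0\ \text{ and }\ \sum|n_j|\le5\quad\Longrightarrow\quad n\in\{0,\pm(1,1,1,1,1)\}.\tag{11}$$
Put $s=a_1+a_2+a_3$, $a_4=-s/2+y$ and $a_5=-s/2-y$. The condition $\sum a_j^q=0$ becomes
$$a_1^q+a_2^q+a_3^q=2\sum_{j\text{ even}}\binom qj(s/2)^{q-j}y^j.\tag{12}$$
For $s>0$, the right side increases from $2(s/2)^q$ to infinity on $y>0$, with positive derivative. Hence (12) defines a positive real-analytic function $y$ on a small ball around $(a_1,a_2,a_3)=(1,0,0)$.

Suppose that $\sum n_ja_j$ vanishes identically on this ball. If $n_4\ne n_5$, then $y$ is a linear form. Equation (12) then shows that $s$ divides $a_1^q+a_2^q+a_3^q$, which fails at $(1,1,-2)$. So $n_4=n_5$, and it follows that all $n_j$ are equal. Thus (11) holds outside the zero sets of finitely many nonzero analytic functions, and we fix such a point $a$. In particular, every $a_j\ne0$ and $|a_4|\ne|a_5|$.

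For $q=5$, let $\sigma_j$ be the elementary symmetric functions of $a$. Since $\sigma_1=0$, Newton's identities give
$$\sum a_j^3=3\sigma_3,\qquad 0=\sum a_j^5=5(\sigma_5-\sigma_2\sigma_3).$$
As $\sigma_5\ne0$, we conclude that $\sum a_j^3\ne0$.

Next put $\alpha_{lj}=R^la_j$ with $R$ large. Consider a relation $\sum n_{lj}\alpha_{lj}=0$ with $\sum|n_{lj}|\le5$. Each block $\sum_jn_{lj}a_j$ must vanish, since the nonzero block with the largest $l$ would otherwise dominate the rest. By (11), either $n=0$ or $n$ consists of a single block $\pm(1,1,1,1,1)$.

Finally, for each $l$, perturb $\alpha_{l4}$ and $\alpha_{l5}$ so that the five numbers have sum $\xi_l/k$ and their $q$-th powers have sum $\nu_l/(c\,i^{q-1}k^q)$. The inverse function theorem allows this for large $k$, because the Jacobian $q(\alpha_{l5}^{q-1}-\alpha_{l4}^{q-1})$ is nonzero. Let $\kappa_{lj}$ be $k$ times the resulting numbers. The identities in claim (1) hold by construction. Since $\kappa_{lj}/k\to\alpha_{lj}$ and only finitely many sums are involved, the remaining claims follow. ∎
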